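# A CONVERSE TO THE $L_1$-LARGE DEVIATIONS THEOREM FOR ORTHOGONAL SERIES DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Histograms and positive kernel estimators share a distribution-free $L_1$-large deviations rate $g$. We ask which orthogonal series estimators have this rate. We work on a bounded interval, with $m_n$ terms of a complete orthonormal system of bounded functions, where $m_n\to\infty$ and $m_n=o(n)$. We assume that the squared partial sums of the functions bounded by one are uniformly integrable. This holds for the usual systems and cannot be omitted. We prove that the rate is $g$, at every level and for every continuous positive density, if and only if the estimator is exponentially equivalent to a histogram with at most $2m_n$ measurable cells. Such an estimator misses the minimax rate on Hölder balls of every smoothness greater than one. The main tool is a two-sided, dimension-free estimate of the $L_\infty\to L_1$ distance from a finite rank orthogonal projection to the set of conditional expectations.

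*AMS subject classifications:* Primary 60F10, 62G07; secondary 42C15, 47B65.

*Keywords and phrases:* Bahadur efficiency, conditional expectation, delta-sequence, histogram, large deviations, orthogonal series.

## 1. Introduction

Let $\mathcal X=(0,1)$, with Lebesgue measure $\mu$, and let $(\psi_j)$ be a complete orthonormal system of bounded real functions on $\mathcal X$. Given i.i.d. observations $X_1,\dots,X_n$ with density $f$, the orthogonal series estimator of $f$ is

$$f_n(x)=\frac1n\sum_{i=1}^n\delta_{m_n}(x,X_i),\qquad \delta_m(x,u)=\sum_{j=1}^m\psi_j(x)\psi_j(u).$$

For several estimation methods, the probability that the $L_1$-error exceeds $\lambda$ is known to be $\exp\{-ng(\lambda)+o(n)\}$, with the same function $g$ for all densities.

- (i) *Positive kernel estimators* were treated by Louani [12]; see also Lei, Wu and Xie [11].
- (ii) *Histograms* were treated by Beirlant, Devroye, Györfi and Vajda [3].
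- (iii) *Delta-sequence estimators* were treated by Berrahou and Louani [5], uniformly over classes of densities. Their main hypothesis, $(H_4)$, bounds the stochastic error by the error of the empirical measure on a finite family of sets.

Among their examples of delta-sequences, Berrahou and Louani list the trigonometric, Legendre, Haar and Hermite series. Of these, they check their hypotheses only for the Haar series, whose estimator is a histogram. This suggests the question studied here: is the appearance of a partition an artefact of the proof, or does the rate $g$ force an orthogonal series estimator to be a histogram?

We show that on a bounded interval, under the conditions (R) and (U) below, it does force this, up to exponential equivalence. The partition has to be constructed, since the system $(\psi_j)$ need not have any regularity or locality. As an application, under the same conditions, the rate $g$ is incompatible with the minimax rate beyond Lipschitz smoothness.

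The construction is a stability theorem for the characterization of conditional expectations as the orthogonal projections that preserve positivity and constants (Bahadur [2]; see also Douglas [8]). Approximate versions of related characterizations were obtained by Zippin [16] and Alspach [1] in $L_p$-spaces and by Kitaev [9] for $C^*$-algebras. They require control in operator norm. That is not available here, because large deviations do not see the kernel on very small sets. Closer in spirit is the decomposition of bounded degree graphs into expanders by Kun [10], from which we take the idea of improving an almost invariant set by smoothing and thresholding. Kun's operators are positive. Ours are signed, may have arbitrarily large Lebesgue constants, and are almost positive only in an integrated sense.

We now define the rate function. For $0<\lambda<2$ and $0<a<1-\lambda/2$, put

$$\Gamma_a(\lambda)=\Big(a+\frac\lambda2\Big)\log\frac{a+\lambda/2}{a}+\Big(1-a-\frac\lambda2\Big)\log\frac{1-a-\lambda/2}{1-a},\qquad g(\lambda)=\inf_a\Gamma_a(\lambda).$$

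This is Vajda's [15] lower bound for relative entropy. Since $\Gamma$ is jointly convex, $g$ is convex, hence continuous on $(0,2)$. Moreover $g(\lambda)\ge\frac\lambda2\log\frac2{2-\lambda}-\log2$, so that $g(\lambda)\to\infty$ as $\lambda\uparrow2$.

## 2. Results

We write $P_f$ and $E_f$ for probability and expectation under $f$, $\Lambda_n$ for the empirical measure, and $T_n$ for the orthogonal projection onto the span of $\psi_1,\dots,\psi_{m_n}$. A *partition* $\mathcal P$ is a finite nonrandom partition into $N(\mathcal P)$ measurable cells of positive measure. Its averaging operator and its histogram are

$$\Pi_{\mathcal P}s=\sum_{C\in\mathcal P}\frac{\int_Cs\,d\mu}{\mu(C)}\,1_C,\qquad H_n^{\mathcal P}=\sum_{C\in\mathcal P}\frac{\Lambda_n(C)}{\mu(C)}\,1_C .$$

A sequence of probabilities $p_n$ is called *negligible* if $n^{-1}\log p_n\to-\infty$. We use two conditions.

**(R)** $m_n\to\infty$ and $m_n/n\to0$.

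**(U)** The family $\{(T_ns)^2:\ n\ge1,\ |s|\le1\}$ is uniformly integrable.

Let $\Theta_+$ be the class of densities that are continuous and positive on $[0,1]$. Consider the following statements.

**(a)** For all $f\in\Theta_+$ and $0<\lambda<2$,
$$\lim_{n\to\infty} \frac1n\log P_f(\|f_n-f\|_1>\lambda)=-g(\lambda).$$

**(b)** For all $f\in\Theta_+$ and $\lambda>2$, $P_f(\|f_n-f\|_1>\lambda)$ is negligible.

**(c)** There are partitions $\mathcal P_n$ with $N(\mathcal P_n)\le2m_n$ such that $P_f(\|f_n-H_n^{\mathcal P_n}\|_1>\varepsilon)$ is negligible for every bounded density $f$ and every $\varepsilon>0$.

Since $g(\lambda)\to\infty$ as $\lambda\uparrow2$, (a) implies (b). Our main result is the following.

**Theorem 2.1** *Assume (R). If (U) holds, then (a), (b) and (c) are equivalent. Moreover, (c) by itself implies (U), and it implies that*

$$\lim_{n\to\infty}\sup_{f\in\Theta}\frac1n\log P_f(\|f_n-f\|_1>\lambda)=-g(\lambda),\qquad0<\lambda<2,\tag{2.1}$$

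*for every nonempty uniformly bounded class of densities $\Theta$ such that $\sup_{f\in\Theta}\|T_nf-f\|_1\to0$.*

**Remark 2.1** The proof shows that (c) gives, for bounded $f$ and outside an event of negligible probability,
$$\|f_n-E_ff_n\|_1\le\sum_{C\in\mathcal P_n}\Big|\Lambda_n(C)-\int_Cf\Big|+\varepsilon .$$
This is the inequality in hypothesis $(H_4)$ of [5]. In this weakened form, and under (R) and (U), that hypothesis is therefore necessary for (a).

The partitions come from a deterministic result. Put $\|W\|_{\infty,1}=\sup_{|s|\le1}\|Ws\|_1$ and $t_-=\max(-t,0)$. Define the *defect* of an orthogonal projection $T$ by

$$\gamma(T)=\|T1-1\|_1+\sup_A\int\big\{(T1_A)_-+(T1_A)_-^2\big\}\,d\mu ,$$

where $A$ runs over the measurable sets.

**Theorem 2.2** *There is an absolute constant $K$ such that, for every probability measure $\mu$ and every orthogonal projection $T$ of finite rank $m\ge1$ on real $L_2(\mu)$,*

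$$\tfrac15\,\gamma(T)\ \le\ \inf_{N(\mathcal P)\le2m}\|T-\Pi_{\mathcal P}\|_{\infty,1}\ \le\ K\gamma(T).$$

### Discussion of the conditions

Condition (U) holds whenever $\sup_n\sup_{|s|\le1}\|T_ns\|_p<\infty$ for some $p>2$. This covers all systems with bounded Lebesgue constants. It also covers the trigonometric, Walsh–Paley and Legendre systems, whose partial sum operators are uniformly bounded on $L_3$ by the theorems of M. Riesz (see [17]), Paley [13] and Pollard [14]. The condition cannot be removed from Theorem 2.1.

**Proposition 2.1** *There are a complete orthonormal system of step functions and a sequence $(m_n)$ satisfying (R) for which (a) holds and (U) fails. By Theorem 2.1, (c) then fails as well.*

The two theorems are linked by the next lemma, which also gives a simple test for particular systems.

**Lemma 2.1** *If (R), (U) and (b) hold, then $\gamma(T_n)\to0$.*

**Proposition 2.2** *Assume (R). Statement (a) fails for the trigonometric and Legendre systems in their usual order. It holds for the Walsh–Paley system if and only if $m_n$ is a power of two for all large $n$.*

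### Application

An estimator that is consistent at every bounded density cannot have a rate larger than $g$ (Lemma 3.3). Statement (a) thus expresses efficiency in the sense of Bahadur. A main reason for using orthogonal series is a different optimality property: suitable systems attain the minimax rate $n^{-\beta/(2\beta+1)}$ for densities of any smoothness $\beta$ (see [7] for $L_1$ minimax rates). The two properties conflict.

Let $\Sigma(\beta,L)$ be the set of densities $f$ such that $f-1$ has Hölder norm of order $\beta$ at most $L$ on $[0,1]$.

**Corollary 2.1** *Assume (R), (U) and (a). Then, for every $\beta>1$ and $L>0$,*

$$\lim_{n\to\infty}n^{\beta/(2\beta+1)}\sup_{f\in\Sigma(\beta,L)}E_f\|f_n-f\|_1=\infty .$$

**Remark 2.2** The threshold is exact. For $\beta\le1$, the Haar estimator with $m_n\asymp n^{1/(2\beta+1)}$ satisfies (c), and its risk is $O(m_n^{-\beta}+\sqrt{m_n/n})=O(n^{-\beta/(2\beta+1)})$.

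## 3. Proofs

For an orthogonal projection $T$, an averaging operator $\Pi$ and $|s|\le1$, we have

$$\|(T-\Pi)s\|_2^2=\langle(T-\Pi)s,\,s-2\Pi s\rangle\le3\|T-\Pi\|_{\infty,1}.\tag{3.1}$$

Until the end of the proof of Theorem 2.2, $T$ is fixed, $\gamma$ is a positive number with $\gamma(T)\le\gamma\le1$, and $\eta=\sqrt\gamma$. We write $x\lesssim y$ when $x$ is at most an absolute constant times $y$. Set

$$[v]=\|v-Tv\|_2,\qquad \chi(t)=\max(-1,\min(t,1)),\qquad r_{a,b}(t)=\min\Big(1,\frac{(t-a)_+}{b-a}\Big),$$

and $\operatorname{ex}(v)=Tv-\chi(Tv)$. Note that $[\,\cdot\,]$ is a Hilbertian seminorm and that $[v]\le\|v\|_2$.

**Lemma 3.1** *Let $|v|\le1$, $|w|\le1$ and $-1\le a<b\le1$.*

*(i) $\|\operatorname{ex}(v)\|_1+\|\operatorname{ex}(v)\|_2^2\lesssim\gamma$. In particular $[\chi(Tv)]\lesssim\eta$.*

*(ii) $\|Tz\|_1\lesssim\|z\|_1+\eta\|z\|_2$ for all $z\in L_2$.*

*(iii) $[1]\le\eta$ and $[\,|v|\,]^2\le[v]^2+4\gamma$. Furthermore,*
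$$[v\vee w]+[v\wedge w]+[vw]\lesssim[v]+[w]+\eta,\qquad[r_{a,b}(v)]\lesssim\frac{[v]+\eta}{b-a}.$$

*(iv) If $|v|\le1_B$ and $|w|\le1_{B^c}$, then $\langle Tv,w\rangle\lesssim[1_B]^2+\gamma$.*

**Proof** First, $[1]^2=\langle1-T1,1\rangle\le\gamma$. If $0\le s\le1$, then $s=\int_0^11_{\{s>t\}}dt$, so convexity gives $\int\{(Ts)_-+(Ts)_-^2\}\le\gamma$. In particular,

$$\langle Ts,s'\rangle\ge-\gamma\qquad\text{whenever }0\le s,s'\le1.\tag{3.2}$$

Part (i) follows from $(\pm Tv-1)_+\le2\big(T\frac{1\mp v}2\big)_-+|T1-1|$.

For (ii), take $\zeta=\operatorname{sign}Tz$. Then $\|Tz\|_1=\langle z,T\zeta\rangle\le\|z\|_1+\|z\|_2\|\operatorname{ex}(\zeta)\|_2$.

By (3.2),
$$[\,|v|\,]^2-[v]^2=\|Tv\|_2^2-\|T|v|\|_2^2=-4\langle Tv_+,v_-\rangle\le4\gamma .$$
The other bounds in (iii) follow by scaling, polarization and the identities

$$v\vee w=\frac{v+w+|v-w|}2,\qquad1+v^2=\int_{-1}^1|v-t|\,dt,\qquad r_{a,b}(v)=\frac12+\frac{|v-a|-|v-b|}{2(b-a)}.$$

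For (iv), apply (3.2) to $s=(1_B\pm v)/2$ and $s'=(1_{B^c}\mp w)/2$, and add the two inequalities. This gives $\langle Tv,w\rangle\le\langle T1_B,1_{B^c}\rangle+4\gamma$. Finally,
$$\langle T1_B,1_{B^c}\rangle=-\langle1_B-T1_B,\,1_{B^c}-T1_{B^c}\rangle\le[1_B]\,([1_B]+\eta).\qquad\blacksquare$$

The next lemma passes from functions to sets with no loss in the exponent.

**Lemma 3.2** *If $|v|\le1$ and $-1\le a<b\le1$, there is a set $B$ such that $\{v\ge b\}\subset B\subset\{v>a\}$ and $[1_B]\lesssim([v]+\eta)/(b-a)$.*

**Proof** Put $\kappa=[v]+\eta$ and $c=(a+b)/2$. For $0<t\le(b-a)/2$, call $B$ *$t$-admissible* if $\{v\ge c+t\}\subset B\subset\{v>c-t\}$. Let $M(t)\le1$ be the infimum of $[1_B]$ over such sets.

Let $B$ be $t/2$-admissible. The functions $l=r_{c+t/2,\,c+t}(v)$ and $l'=r_{c-t,\,c-t/2}(v)$ satisfy $l\le1_B\le l'$. Put $z=l\vee(\chi(T1_B)\wedge l')$. Then
$$l\le z\le l',\qquad|z-1_B|\le|T1_B-1_B|,\qquad[z]\lesssim\kappa/t,$$
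the last bound by Lemma 3.1. Hence $\mu(\frac14<z<\frac34)\le16[1_B]^2$.

Divide $(\frac14,\frac34)$ into $256$ equal intervals. One of them, say $(\alpha,\alpha')$, satisfies $\mu(\alpha<z<\alpha')\le[1_B]^2/16$. The set $\{z>\alpha\}$ is $t$-admissible, and its indicator is within $[1_B]/4$ of $r_{\alpha,\alpha'}(z)$ in $L_2$. Lemma 3.1(iii) therefore gives
$$M(t)\le\tfrac14M(t/2)+K_0\kappa/t$$
with $K_0$ absolute. Thus $\sup_ttM(t)\le\frac12\sup_ttM(t)+K_0\kappa$. The supremum is finite, so it is at most $2K_0\kappa$. Take $t=(b-a)/2$. ■

**Proof of Theorem 2.2** The left inequality follows from (3.1), because $\Pi1=1$ and $(T1_A)_-\le|(T-\Pi)1_A|$. Since $\|T-\Pi\|_{\infty,1}\le2$, the right inequality is trivial when $\gamma(T)>1$. It therefore suffices to find, for $\gamma$ as above, a partition with at most $2m$ cells and $\|T-\Pi\|_{\infty,1}\lesssim\gamma$.

*Step 1: a largest family of almost invariant sets.* Put
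$$\Psi(A)=\|T1_A\|_2^2-0.95\,\mu(A)=\mu(A)/20-[1_A]^2,$$
and call $A$ a *core* if $\mu(A)>0$ and $\Psi(A)\ge0$. Thus

$$\mu(A)\le20\,[1_A]^2\qquad\text{if $A$ is not a core.}\tag{3.3}$$

Disjoint cores $A_1,\dots,A_N$ satisfy $0.95N\le\sum_i\|T1_{A_i}\|_2^2/\mu(A_i)\le\operatorname{tr}T=m$. Choose such a family with $N$ as large as possible, allowing $N=0$. Then $N+1\le2m$.

We may assume that each $A_i$ maximizes $\Psi$ among its own subsets. Indeed, $w\mapsto\|Tw\|_2^2-0.95\int w$ is convex and weakly continuous on the weakly compact set $\{0\le w\le1_{A_i}\}$. It has a maximizer, and by convexity the indicator of some level set of that maximizer is also one. If the maximum is positive, replace $A_i$ by this level set. Otherwise keep $A_i$.

Write $u_i=T1_{A_i}$. For $D\subset A_i$, the inequality $\Psi(A_i\setminus D)\le\Psi(A_i)$ reads

$$0.95\,\mu(D)\le2\int_Du_i-\|T1_D\|_2^2=\int_Du_i+\langle T1_{A_i\setminus D},1_D\rangle.\tag{3.4}$$

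In particular, $u_i\ge0.475$ almost everywhere on $A_i$.

*Step 2: the cells.* Let $\operatorname{Av}$ denote the average over independent uniform sign vectors $\sigma,\sigma'\in\{-1,1\}^N$. Put
$$s_\sigma=\sum_i\sigma_i1_{A_i},\qquad y_\sigma=\chi(Ts_\sigma),\qquad d_\sigma=|\operatorname{ex}(s_\sigma)|,\qquad d=(\operatorname{Av}d_\sigma^2)^{1/2}.$$
By Lemma 3.1(i), $\|d\|_2^2\lesssim\gamma$. Hence the set $Z=\{d>0.01\}$ satisfies $\int_Z(1+d)\lesssim\gamma$.

For $S\subset\{1,\dots,N\}$, let $p_S=\operatorname{Av}\big(y_\sigma\prod_{i\in S}\sigma_i\big)$. Since $|y_\sigma|\le1$ and $Ts_\sigma=\sum_i\sigma_iu_i$, we have pointwise
$$\sum_Sp_S^2\le1,\qquad|p_{\{i\}}-u_i|\le d,\qquad|p_S|\le d\quad(|S|\ne1),$$
and, for $i\ne j$, $p_{\{i\}}+p_{\{j\}}\le\operatorname{Av}|\sigma_i+\sigma_j|=1$.

To detect a dominant coefficient with a bounded number of operations, we use an identity from linearity testing [4]:
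$$v:=\operatorname{Av}(y_\sigma y_{\sigma'}y_{\sigma\sigma'})=\sum_Sp_S^3,$$
where $\sigma\sigma'$ is the coordinatewise product. We have $|v|\le1$, and $[v]\lesssim\eta$ by Lemma 3.1. Where $v>0.6$, some $p_S$ exceeds $0.6$. Where some $p_S\ge0.92$, the squares of the other coefficients sum to less than $0.16$, so that $v\ge0.92^3-0.4\times0.16>0.7$.

Apply Lemma 3.2 to $v$ with $(a,b)=(0.6,0.7)$, and remove $Z$ from the resulting set. We obtain a set $B$, disjoint from $Z$, such that

$$[1_B]\lesssim\eta,\qquad\text{some }u_i>0.59\text{ at each point of }B,\qquad\text{all }u_i<0.93\text{ off }B\cup Z.\tag{3.5}$$

Define $C_0=B^c$ and $C_i=B\cap\{u_i>0.59\}$ for $1\le i\le N$. Off $Z$ we have $u_i+u_j\le1.02$ for $i\ne j$. Hence $C_0,\dots,C_N$ are disjoint and cover the space. Since $0.59+0.475>1.02$, we also have

$$\mu(C_i\cap A_j)=0\qquad(i,j\ge1,\ i\ne j).\tag{3.6}$$

Let $\Pi$ be the averaging operator of these cells, null cells being merged with another cell.

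*Step 3: the cells are almost invariant.* Let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. On $C_i$, $i\ge1$,
$$\sigma_iTs_\sigma=2u_i+\sigma_iTs_{\sigma^i}\ge0.18-d_{\sigma^i}.$$
As $\chi(6y_\sigma)=\chi(6Ts_\sigma)$, it follows that $|\chi(6y_\sigma)-\sigma_i|\le6d_{\sigma^i}$ on $C_i$. Thus $c_\sigma=\sum_{i\ge1}\sigma_i1_{C_i}$ satisfies
$$\operatorname{Av}\|c_\sigma-1_B\,\chi(6y_\sigma)\|_2^2\le36\|d\|_2^2\lesssim\gamma.$$
Lemma 3.1(iii) gives $[1_B\chi(6y_\sigma)]\lesssim\eta$, hence $\operatorname{Av}[c_\sigma]^2\lesssim\gamma$. Using that lemma again, we get for every set $D$

$$\sum_{i\ge1}[1_{C_i\cap D}]^2=\operatorname{Av}[1_Dc_\sigma]^2\lesssim[1_D]^2+\gamma.\tag{3.7}$$

We claim that

$$[w]\lesssim\eta\quad\text{and}\quad\|w-Tw\|_1\lesssim\gamma\qquad\text{whenever }w=\sum_{i\ge0}a_i1_{C_i},\ |a_i|\le1.\tag{3.8}$$

If $a_0=0$ and all $a_i\ge0$, then $w=|\sum_{i\ge1}\sigma_ia_i1_{C_i}|$ for every $\sigma$. Averaging in Lemma 3.1(iii) gives $[w]^2\le\sum_{i\ge1}[1_{C_i}]^2+4\gamma\lesssim\gamma$. The first bound in (3.8) follows by linearity, since $[1_{C_0}]\lesssim\eta$.

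For the second bound, convexity allows us to take all $a_i=\pm1$. Then $|w-\chi(Tw)|=w\,(w-\chi(Tw))$, so that $\|w-Tw\|_1\le[w]^2+2\|\operatorname{ex}(w)\|_1\lesssim\gamma$.

*Step 4: the cell $C_0$ is small.* Sum (3.4) over $i$, with $D=D_i=A_i\setminus B$. Using (3.5) and $u_i\le1+d$, we get
$$0.95\sum_i\mu(D_i)\le0.93\sum_i\mu(D_i)+\int_Z(1+d)+\operatorname{Av}\langle T(s_\sigma1_B),s_\sigma1_{B^c}\rangle.$$
Lemma 3.1(iv) yields $\sum_i\mu(D_i)\lesssim\gamma$. Therefore $G=C_0\setminus\bigcup_iA_i$ satisfies $[1_G]\lesssim\eta$. Since $N$ is maximal, $G$ is not a core, and (3.3) gives $\mu(G)\lesssim\gamma$. Hence $\mu(C_0)\lesssim\gamma$.

*Step 5: the cells cannot be split.* Let $D$ be any set and $i\ge1$. The sets $C_i\cap D$ and $C_i\setminus D$ cannot both be cores. Otherwise, by (3.6), they could replace $A_i$ and give $N+1$ cores that are disjoint up to null sets. By (3.3), (3.7) and Step 4,
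$$\sum_{i\ge0}\min\{\mu(C_i\cap D),\mu(C_i\setminus D)\}\lesssim[1_D]^2+\gamma.$$
If $\Pi h=0$, the integrals of $h$ over $C_i\cap D$ and $C_i\setminus D$ are opposite. Consequently,

$$\Big|\int_Dh\Big|\lesssim[1_D]^2+\gamma\qquad\text{whenever }|h|\le1,\ \Pi h=0.\tag{3.9}$$

*Step 6: conclusion.* Let $\Delta=\|T-\Pi\|_{\infty,1}$ and $|s|\le1$. Put
$$s_0=\tfrac12(s-\Pi s),\qquad y=\chi(Ts_0),\qquad h=\tfrac12(y-\Pi y).$$
These three functions are bounded by one, $\Pi s_0=\Pi h=0$, and
$$(T-\Pi)s=4h+2\Pi y+2\operatorname{ex}(s_0)+(T-I)\Pi s.$$
With $\zeta=\operatorname{sign}\Pi y$, (3.8) and Lemma 3.1(i) give
$$\|\Pi y\|_1=\langle y,\zeta\rangle=\langle s_0,T\zeta-\zeta\rangle-\langle\operatorname{ex}(s_0),\zeta\rangle\lesssim\gamma.$$
Hence $\|(T-\Pi)s\|_1\le4\|h\|_1+O(\gamma)$, with an absolute implied constant.

Next, $2(I-T)h=-(I-T)(\operatorname{ex}(s_0)+\Pi y)$. By (3.8) and Lemma 3.1(i), (ii), this gives $[h]\lesssim\eta$ and $\|h-Th\|_1\lesssim\gamma$.

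Lemma 3.2 provides a set $D$ with $\{h\ge\frac18\}\subset D\subset\{h>\frac1{16}\}$ and $[1_D]\lesssim\eta$. By (3.9), $\mu(D)\le16\int_Dh\lesssim\gamma$. The same argument applies to $-h$, so $\mu(|h|\ge\frac18)\lesssim\gamma$. By Lemma 3.1(ii), the function $h'=h1_{\{|h|\ge1/8\}}$ therefore satisfies $\|(T-\Pi)h'\|_1\lesssim\gamma$. Since $|h-h'|\le\frac18$,
$$\|h\|_1\le\|(T-\Pi)h\|_1+O(\gamma)\le\Delta/8+O(\gamma).$$
Taking the supremum over $s$ gives $\Delta\le\Delta/2+O(\gamma)$. As $\Delta$ is finite, $\Delta\lesssim\gamma$. ■

We return to the estimator. If $q$ is a density bounded by $M$, summing the variances of the empirical coefficients gives

$$E_q\|f_n-T_nq\|_2^2\le\frac{Mm_n}n,\qquad E_q\|H_n^{\mathcal P}-\Pi_{\mathcal P}q\|_2^2\le\frac{MN(\mathcal P)}n.\tag{3.10}$$

Under (R), $f_n$ is thus $L_1$-consistent in probability at every bounded density. The next two bounds are standard (compare [3], [5], [6]).

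**Lemma 3.3** *Let $f$ be a bounded density and $0<\lambda<2$.*

*(i) For every partition $\mathcal P$, $\ P_f(\|H_n^{\mathcal P}-\Pi_{\mathcal P}f\|_1>\lambda)\le2^{N(\mathcal P)}e^{-ng(\lambda)}$.*

*(ii) If an estimator $\hat f_n$ is $L_1$-consistent in probability at every bounded density, then $\liminf n^{-1}\log P_f(\|\hat f_n-f\|_1>\lambda)\ge-g(\lambda)$.*

**Proof** The norm in (i) equals $2\max_U(\Lambda_n(U)-\int_Uf)$, where $U$ runs over the unions of cells. Apply Chernoff's binomial bound to each $U$.

For (ii), take $0<a<1-\lambda/2$ and $\lambda<\lambda'<2-2a$, and choose $B$ with $\int_Bf=a$. Multiply $f$ by a constant on $B$ and by another constant on $B^c$ to obtain a density $q$ with $\int_Bq=a+\lambda'/2$. Then $q$ is bounded, $\|q-f\|_1=\lambda'$ and $\int q\log(q/f)=\Gamma_a(\lambda')$. For any $\varepsilon>0$, with $P_q$-probability tending to one, we have both $\|\hat f_n-f\|_1>\lambda$ and $\prod_i(f/q)(X_i)\ge e^{-n(\Gamma_a(\lambda')+\varepsilon)}$. The lower limit is therefore at least $-\Gamma_a(\lambda')$. Let $\lambda'\downarrow\lambda$ and optimize in $a$. ■

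**Proof of Proposition 2.1** Let $\varepsilon_k=\exp(-9^k)$ and $\mathcal Q_0=\{\mathcal X\}$. Obtain $\mathcal Q_{k+1}$ by cutting each $I\in\mathcal Q_k$ into two intervals $I_1,I_2$ of length $(1-\varepsilon_k)\mu(I)/2$ and two intervals $I_3,I_4$ of length $\varepsilon_k\mu(I)/2$. Let $a_I$ and $b_I$ be the functions $1_{I_1}-1_{I_2}$ and $1_{I_3}-1_{I_4}$, normalized in $L_2$.

Let $V_k$ be spanned by the functions $1_I$ and $a_I+b_I$, $I\in\mathcal Q_k$. These spaces increase and have a dense union. So there is a complete orthonormal system of step functions whose first $2\cdot4^k$ elements span $V_k$ for every $k$. Take $m_n=2\cdot4^k$ for $8^k\le n<8^{k+1}$. Then (R) holds.

Let $Z_k=\bigcup_{I\in\mathcal Q_k}(I_3\cup I_4)$, a set of measure $\varepsilon_k$. For bounded $f$, the probability that some observation falls in $Z_k$ is at most $n\|f\|_\infty\varepsilon_k$, which is negligible. For $u\in I_j$, $j=1,2$,
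$$\delta_{m_n}(\cdot,u)=\frac{1_I}{\mu(I)}+\frac12a_I(u)(a_I+b_I).$$
This function is within $O(\sqrt{\varepsilon_k})$ in $L_1$ of $\frac12\{1_I/\mu(I)+1_{I_j}/\mu(I_j)\}$. Outside an event of negligible probability, $f_n$ is thus within $o(1)$ of $\frac12(H_n^{\mathcal Q_k}+H_n^{\mathcal Q_{k+1}})$. Both partitions have $o(n)$ cells and mesh tending to zero. Lemma 3.3 and the continuity of $g$ give (a).

For $s=\sum_I(1_{I_1}-1_{I_2})$, we have $T_ns=\frac12\sum_I\sqrt{(1-\varepsilon_k)\mu(I)}\,(a_I+b_I)$. Hence $\int_{Z_k}(T_ns)^2=(1-\varepsilon_k)/4$, and (U) fails. ■

**Proof of Lemma 2.1** Let $(q_n)$ be any sequence of densities bounded by a constant $M$, and let $f\in\Theta_+$. For events depending on $X_1,\dots,X_n$, we have $P_{q_n}\le(M/\min f)^nP_f$. So (b) gives $P_{q_n}(\|f_n-f\|_1>\lambda)\to0$ for every $\lambda>2$. By (3.10),
$$\limsup_n\|T_nq_n-f\|_1\le2.$$
By approximation in $L_1$, this holds for every density $f$. Take $f=k1_{(0,1/k)}$. Since $\|T_nq_n\|_2\le\sqrt M$,
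$$\|T_nq_n-f\|_1\ge\|T_nq_n\|_1+1-2\int_0^{1/k}|T_nq_n|\ge\|T_nq_n\|_1+1-2\sqrt{M/k}.$$
As $k$ is arbitrary, $\limsup\|T_nq_n\|_1\le1$. Also $T_n1\to1$ in $L_2$, so $\int T_nq_n=\langle q_n,T_n1\rangle\to1$. Hence $\|(T_nq_n)_-\|_1\to0$.

Apply this to $q_n=1_{A_n}/\mu(A_n)$ for arbitrary sets with $\mu(A_n)\ge1/M$. Sets $A$ of smaller measure satisfy $\|T_n1_A\|_1\le M^{-1/2}$. As $M$ is arbitrary, $\sup_A\|(T_n1_A)_-\|_1\to0$. By (U), the same is true of the $L_2$-norms. Thus $\gamma(T_n)\to0$. ■

**Proof of Proposition 2.2** Suppose that (a) holds, and let $V_n$ be the range of $T_n$. By Lemmas 2.1 and 3.1(iii), the $L_2$-distance from $vw$ to $V_n$ tends to zero, uniformly over $v,w\in V_n$ bounded by one.

In the trigonometric case, let $v=w$ be a sine or cosine of the highest frequency present in $V_n$. The distance is then $1/\sqrt8$, a contradiction.

In the Legendre case, work on $(-1,1)$ with $x=\cos\theta$ and $l=m_n-1$. Take $v=w=\cos l\theta$, a polynomial of degree $l$ in $x$. The function $z=\sin((2l+1)\theta)$ is bounded by one, and
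$$\int_{-1}^1z\cos j\theta\,dx=\frac12\int_0^\pi\cos j\theta\,\{\cos2l\theta-\cos(2l+2)\theta\}\,d\theta .$$
Thus $z$ is orthogonal to $V_n$, while $\int zv^2dx=\pi/8$. This is again a contradiction.

A product of Walsh functions is a Walsh function, so its distance to $V_n$ is $0$ or $1$. For large $n$, the first $m_n$ Walsh functions must therefore form a group, and its order is a power of two. Conversely, if $m_n$ is a power of two, $f_n$ is a dyadic histogram and Lemma 3.3 gives (a). ■

We need one more lemma, which deals with rare large values of the kernel.

**Lemma 3.4** *For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d. real variables, with a law depending on $n$ and partial sums $S_k$. Suppose that $E|\xi_1|\to0$ and that $P(S_n>5n)$ is negligible. Then $P(S_n>\varepsilon n)$ is negligible for every $\varepsilon>0$.*

**Proof** Let $r=\lceil12/\varepsilon\rceil$ and $k\le n/r$. Consider $r$ disjoint blocks of $k$ indices. By Markov's inequality, for large $n$ the sum over the remaining indices is at least $-n$ with probability at least $1/2$. Hence
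$$P(S_k>\varepsilon n/2)^r\le2P(S_n>5n).$$
If $S_n>\varepsilon n$, the set $J=\{i:\xi_i>\varepsilon/2\}$ satisfies $\sum_{i\in J}\xi_i>\varepsilon n/2$. Sum over the possible values of $J$, distinguishing $|J|\le n/r$ from $|J|>n/r$. For large $n$,
$$P(S_n>\varepsilon n)\le2^n\Big\{\big(2P(S_n>5n)\big)^{1/r}+\big(2E|\xi_1|/\varepsilon\big)^{n/r}\Big\},$$
which is negligible. ■

**Proof of Theorem 2.1** We already know that (a) implies (b). Write $P_1$ for the law under the uniform density. For events depending on $X_1,\dots,X_n$,

$$P_f\le\|f\|_\infty^nP_1.\tag{3.11}$$

*From (b) and (U) to (c).* By Lemma 2.1 and Theorem 2.2, there are partitions $\mathcal P_n$ with at most $2m_n$ cells whose averaging operators $\Pi_n$ satisfy

$$\Delta_n:=\|T_n-\Pi_n\|_{\infty,1}\to0.\tag{3.12}$$

Put $H_n=H_n^{\mathcal P_n}$. The function $f_n-H_n$ lies in a nonrandom subspace $F_n\subset L_1$ of dimension at most $3m_n$. The unit ball of the dual of $F_n$ has a $\frac12$-net with at most $5^{3m_n}$ elements. By the Hahn–Banach theorem, these are represented by a set $\mathcal S_n$ of functions bounded by one. Therefore
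$$\|f_n-H_n\|_1\le2\max_{s\in\mathcal S_n}\langle f_n-H_n,s\rangle .$$

Fix $\varepsilon>0$ and choose $s_n\in\mathcal S_n$ maximizing $P_1(\langle f_n-H_n,s\rangle>\varepsilon)$. Put $\xi_i=((T_n-\Pi_n)s_n)(X_i)$. Then $E_1|\xi_1|\le\Delta_n$. By the symmetry of the kernels,
$$S_n/n=\langle f_n-H_n,s_n\rangle\le\|f_n-1\|_1+2.$$
Statement (b), with $f=1$ and $\lambda=3$, shows that $P_1(S_n>5n)$ is negligible. By Lemma 3.4 and (R),
$$P_1(\|f_n-H_n\|_1>2\varepsilon)\le5^{3m_n}P_1(S_n>\varepsilon n)$$
is negligible. Inequality (3.11) now gives (c).

*From (c) to (U), (2.1) and (a).* Let $\mathcal P_n$ be the partitions in (c), and define $\Pi_n$, $H_n$ and $\Delta_n$ as above. By (3.11), the probabilities in (c) are negligible uniformly over the densities bounded by any given $M$. Together with (3.10), this gives
$$\sup_{q\le M}\|T_nq-\Pi_nq\|_1\to0,$$
the supremum being over densities.

Any $s$ with $|s|\le1$ can be written as $(2+\int s)q-2$ with a density $q\le3$. Hence (3.12) holds. By (3.1), $\sup_{|s|\le1}\|T_ns-\Pi_ns\|_2\to0$. Now $|\Pi_ns|\le1$, and for each fixed $n$ the functions $T_ns$ are uniformly bounded. This proves (U).

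Let $\Theta$ be as in the theorem. Then $\sup_{f\in\Theta}\|\Pi_nf-f\|_1\to0$. For $0<2\varepsilon<\lambda$ and large $n$, Lemma 3.3(i) gives
$$\sup_{f\in\Theta}P_f(\|f_n-f\|_1>\lambda)\le4^{m_n}e^{-ng(\lambda-2\varepsilon)}+\sup_{f\in\Theta}P_f(\|f_n-H_n\|_1>\varepsilon).$$
The last term is negligible and $g$ is continuous, so the upper bound in (2.1) follows. The lower bound is Lemma 3.3(ii). Taking $\Theta=\{f\}$ gives (a). ■

**Proof of Corollary 2.1** Let $\mathcal P_n$ satisfy (3.12), and put $b=n^{1/(2\beta+1)}$. Suppose that the maximal risk is at most $K_1b^{-\beta}$ along a subsequence, to which we restrict attention.

*The bias.* For some $c>0$, the class $\Sigma(\beta,L)$ contains $1$, $1+cl^{-\beta}\cos2\pi lx$ and $1+cl^{-\beta}\sin2\pi lx$ for all integers $l\ge1$. By Jensen's inequality, the $L_1$-bias is at most the risk. Hence the functions $e_l(x)=e^{2\pi ilx}$ satisfy
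$$\|T_ne_l-e_l\|_1\le K_2(l/b)^\beta$$
for a constant $K_2$. Define
$$\omega_n(l)=\sum_{C\in\mathcal P_n}\frac1{\mu(C)}\int_C\int_C|e_l(x)-e_l(y)|\,dx\,dy.$$
Then $\omega_n(l+l')\le\omega_n(l)+\omega_n(l')$, and
$$\|\Pi_ne_l-e_l\|_1\le\omega_n(l)\le2\|\Pi_ne_l-e_l\|_1\le2K_2(l/b)^\beta+4\Delta_n.$$

Fix $\tau\ge1$ and put $k=2\lceil\tau b\rceil$. Given $0<\theta<1$, for large $n$ every positive integer $l\le k/2$ is a sum of at most $3\tau/\theta$ positive integers not exceeding $\theta b$. Therefore
$$\limsup_n\max_{l\le k/2}\omega_n(l)\le6\tau K_2\,\theta^{\beta-1}.$$
Since $\beta>1$ and $\theta$ is arbitrary, this upper limit is zero. We have $\|\Pi_ne_l-e_l\|_2^2\le2\omega_n(l)$, so (3.1) and (3.12) yield

$$\max_{1\le l\le k/2}\|T_ne_l-e_l\|_2\to0.\tag{3.13}$$

*The stochastic error.* Divide $\mathcal X$ into $k$ equal intervals $I_j$, with averaging operator $\Pi'$, and put $w_j=T_n1_{I_j}$. For $1\le l\le k/2$,
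$$\|\Pi'e_l\|_2=\frac{\sin(\pi l/k)}{\pi l/k}\ge\frac2\pi .$$
By (3.13), $\|\Pi'T_ne_l\|_2\ge\frac12$ for all these $l$ when $n$ is large. Bessel's inequality then gives
$$\sum_j\|w_j\|_2^2\ge\sum_{l=1}^{k/2}\sum_j|\langle1_{I_j},T_ne_l\rangle|^2=\frac1k\sum_{l=1}^{k/2}\|\Pi'T_ne_l\|_2^2\ge\frac18.$$

Work under $P_1$. We have $\int_{I_j}(f_n-T_n1)=n^{-1}\sum_iw_j(X_i)-\int w_j$. The conditional expectation of this variable given $1_{I_j}(X_1),\dots,1_{I_j}(X_n)$ is $\alpha_j(\Lambda_n(I_j)-1/k)$, where
$$\alpha_j=\frac{\|w_j\|_2^2-k^{-1}\int w_j}{k^{-1}(1-k^{-1})}.$$
Since $\sum_j\int w_j=\|T_n1\|_2^2\le1$, we have $\sum_j\alpha_j\ge k/8-1$ for large $n$. Both $k$ and $n/k$ tend to infinity, so the normal approximation to the binomial law gives $E_1|\Lambda_n(I_1)-1/k|\sim\sqrt{2/(\pi nk)}$. By the conditional Jensen inequality, for large $n$,
$$E_1\|f_n-T_n1\|_1\ge\sum_j|\alpha_j|\,E_1\Big|\Lambda_n(I_j)-\frac1k\Big|\ge\frac1{12}\sqrt{\frac kn}\ge\frac{\sqrt\tau}{12}\,b^{-\beta}.$$
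The left side is at most $2K_1b^{-\beta}$. As $\tau$ is arbitrary, this is a contradiction. ■
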